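# Probability bounds for monotone conic programs from polylogarithmically many moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many moments are needed to bound the probability that random component failures push the optimal value of a convex program above a threshold. For linear programs, Chandra and Tawarmalani (Math Program 196:309–345, 2022) gave a hierarchy of bounds that is exact at level $m$, the number of components. We consider linear, second-order cone and semidefinite programs of size $N$ in which failures can only hurt. First, we give a hierarchy of sum-of-squares policies that is tight at level $O(\epsilon^{-2}\log^3(N/\epsilon\gamma\beta))$ up to three tolerances: a factor $e^{\epsilon}$ in the failure odds, a feasibility margin $\gamma$, and an additive error $\beta$. Second, we deduce that matching the moments of independent failures to this order determines the probability, from above and below, within the same tolerances. Third, we exhibit networks on which our bound tends to zero while the earlier hierarchy remains near one at level $\sqrt m$. Finally, for multicommodity networks with arbitrary capacities and demands, the margin becomes a small slack in link utilization. Within these tolerances, we obtain low-degree routing policies that match optimal rerouting, and deterministic bounds on the overload probability in quasi-polynomial time.

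**Keywords** Uncertainty quantification · Moment problem · Polynomial policies · Sums of squares · Bounded independence · Network reliability

**Mathematics Subject Classification** 90C15 · 90C22 · 60E15 · 68M15

## 1 Introduction

We study the *probability quantification* problem (PQ) of Chandra and Tawarmalani [10]. A random vector $\mathbb X\in\{0,1\}^m$ records which components of a system have failed. The system responds by solving a convex program with optimal value $d(\mathbb X)$, and we wish to bound $\Pr(d(\mathbb X)>\varrho)$. In the *network reliability problem* (NR), the components are links, the response is a multicommodity flow, and $d$ is the *maximum link utilization* (MLU) [10, 11]. Rigorous bounds are obtained by restricting the response to a simple policy, or by using only low-order moments of $\mathbb X$. In [10], both devices are related to the reformulation–linearization technique (RLT), and level $m$ of RLT is shown to be exact. That level has exponential size, so the question is how much is lost at low levels.

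Moment bounds on probabilities are a central subject of optimal uncertainty quantification [7, 17, 24]. When the prescribed moments are those of independent bits, they describe the extremes over all $k$-wise independent distributions. Benjamini et al. [5] studied these extremes for several monotone events, both at and away from the critical probability. Low-order moments are known to suffice for bounded-depth circuits [8], halfspaces [12], various properties of random graphs [2], and spectral sparsification [13]. Pseudorandom generators are known for polytopes with few facets [22]. These results do not cover PQ, because projecting out the response can create exponentially many facets, or a curved boundary. Polynomial policies with sum-of-squares certificates appear in [3, 6]. To our knowledge, no polylogarithmic bound on the degree or the moment order was known for PQ, or for NR.

We prove such a bound for every monotone program of size $N$ over the standard cones. Let $\mathcal F$ be the event of interest, and let $\mathcal F_\gamma\subseteq\mathcal F$ consist of the scenarios at $\ell_1$-distance at least $\gamma$ from the acceptable set. Let $\Pr_s$ refer to independent failures whose odds have been multiplied by $e^s$. Our main results, Theorems 2 and 3, give an order

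$$k=O\Big(\epsilon^{-2}\ln^3\frac{N}{\epsilon\gamma\beta}\Big)$$

such that every distribution $\nu$ sharing its moments up to order $k$ with $\Pr_0$ satisfies

$$\nu(\mathcal F_\gamma)\le \Pr\nolimits_{\epsilon}(\mathcal F)+\beta,\qquad \nu(\mathcal F)\ge \Pr\nolimits_{-\epsilon}(\mathcal F_\gamma)-\beta. \tag{1}$$

The upper bound is certified by a polynomial policy that solves an explicit semidefinite program. The order does not depend on the failure probabilities or, for given $\gamma$, on the coefficients of the program.

The proof approximates positive semidefinite matrix functions by low-degree sums of squares. This principle comes from lower bounds on semidefinite formulations, starting with Lee et al. [18]. Exponential lower bounds were obtained recently [14, 16, 23]. The arguments in [14, 16] involve symmetric noise on the cube, and [14] also uses bounded independence. These are the closest works in method. Symmetric noise is unsuitable here because it repairs failed components. We prove an approximation theorem for noise that only adds failures, uniformly in the failure probabilities, and convert it into an exactly feasible policy.

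In Sect. 2, we define the hierarchy and show that RLT can stay near the trivial bound up to level $\sqrt m$. In Sect. 3, we develop the approximation theorem. In Sect. 4, we prove convergence, derive (1), and show that the shift in the odds cannot be dropped. Sect. 5 treats NR. The proofs are in the appendices.

**Notation:** We write $[m]$ for $\{1,\dots,m\}$, $\mathbb 1_{\mathcal F}$ for the indicator of $\mathcal F$, $\mathbb S^q$ for the real symmetric $q\times q$ matrices, and $\|\cdot\|_F$ for the Frobenius norm. The coordinatewise maximum is $x\vee z$. Polynomials are functions on $\{0,1\}^m$, and their degree is that of the multilinear representation. The symbols $C_0,\dots,C_3$ denote absolute constants.

## 2 Upper bounding using sum-of-squares policies

As in [10], let $d(x)=\min_y\{e^\intercal y : Ay+Bx\le_{\mathbb K}c\}$, with $d(x)=\infty$ if the program is infeasible. The acceptable set, which allows partial failures, and the event of interest are

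$$\mathcal C=\{w\in[0,1]^m : d(w)\le\varrho\},\qquad \mathcal F=\{0,1\}^m\setminus\mathcal C .$$

Our assumptions are collected in Appendix A. The first is:

**(A1)** $\mathbb K$ is a product of nonnegative orthants, second-order cones and positive semidefinite cones. The minimum defining $d$ is attained when it is finite, and $\mathcal C\neq\emptyset$.

Write each second-order cone constraint as an arrow matrix. Then the conditions $tc-Ay-Bw\in\mathbb K$, $t\varrho-e^\intercal y\ge0$, $w_i\ge0$ and $t-w_i\ge 0$ form one block-diagonal inequality $M(t,w,y)\succeq0$, where $M$ is linear. Thus

$$\mathcal C=\{w : M(1,w,y)\succeq 0\text{ for some }y\}.$$

The order $N$ of $M$ is the *size* of the program. For a linear program it is the number of inequalities. Note that $N\ge2m$. Next, we assume that failures can only hurt:

**(A2)** If $w\in\mathcal C$ and $0\le w'\le w$, then $w'\in\mathcal C$.

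This holds whenever the columns of $B$ lie in $\mathbb K$. For binary $x$, define

$$r(x)=\inf_{w\in\mathcal C}\|x-w\|_1=\inf_{w\in\mathcal C}\sum_{i=1}^m x_i(1-w_i). \tag{2}$$

The two infima agree because (A2) lets us set $w_i=0$ wherever $x_i=0$. For $\gamma>0$, let $\mathcal F_\gamma=\{x\in\{0,1\}^m:r(x)\ge\gamma\}$. These are the scenarios that need a total repair of at least $\gamma$, so $\mathcal F_\gamma\subseteq\mathcal F$.

**Remark 1** Suppose $\mathcal C$ is a polytope and the coordinates of each vertex have a common denominator at most $\Delta$. The second infimum in (2) is attained at a vertex, so $\mathcal F=\mathcal F_{1/\Delta}$. In particular, $\mathcal F=\mathcal F_1$ for totally unimodular systems with integer right-hand sides. Examples are the survival of a given number of arc-disjoint $s$–$t$ paths, and of a perfect matching in a bipartite graph. □

**(A3)** The nominal distribution is $\bigotimes_{i=1}^m\text{Bernoulli}(p_i)$, where $0<p_i<1$.

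For $s\in\mathbb R$, let $p_i(s)=e^sp_i/(1-p_i+e^sp_i)$ and $\Theta_s=\bigotimes_i\text{Bernoulli}(p_i(s))$. We write $\Pr_s$ and $\mathbb E_s$ for probability and expectation under $\Theta_s$. Let $\mathcal D_k$ be the set of distributions on $\{0,1\}^m$ whose moments of order at most $k$ equal those of $\Theta_0$. These are the $k$-wise independent distributions with marginals $p$.

Let $\Sigma_k^q$ be the cone of finite sums $\sum_jQ_j(x)Q_j(x)^\intercal$, where each $Q_j$ is a matrix with $q$ rows whose entries are polynomials of degree at most $k$. For a given $\gamma$, level $k$ of our hierarchy is

$$
\begin{aligned}
U_k=\inf\quad&\mathbb E_0[\Phi],\qquad \Phi(x)=\psi(x)+\frac1\gamma\sum_{i=1}^m x_i\big(t(x)-w_i(x)\big)\\
\text{s.t.}\quad&\psi\in\Sigma_k^1,\qquad \psi+t-1\in\Sigma_k^1,\qquad M(t,w,y)\in\Sigma_k^N .
\end{aligned}\tag{3}
$$

Here $\psi$, $t$ and the entries of $w$ and $y$ are polynomials of degree at most $2k$. With Gram matrices for the sums of squares, (3) is a semidefinite program whose size is polynomial in $(m+1)^k$ and the dimensions of the original program. The response in scenario $x$ is $y(x)/t(x)$, and the sum in $\Phi$ charges it for any use of failed components.

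**Proposition 1** *Assume (A1)–(A3), and consider a feasible solution of (3). Then $\Phi\ge0$. If $\Phi(x)<1$, then $t>0$, $M(1,w/t,y/t)\succeq0$ and $\sum_ix_i(1-w_i/t)<\gamma$ at $x$. Consequently, $\nu(\mathcal F_\gamma)\le U_k$ for every $\nu\in\mathcal D_{2k+1}$.* □

### 2.1 Slow convergence of the RLT bounds

Let $\mathbb K$ be an orthant. In [10, Sect. 2.1], $\mathbb 1_{\mathcal F}(x)$ is written as

$$\max\big\{\varphi : \lambda^\intercal A+ve^\intercal=0,\ \ \varphi\le\lambda^\intercal(c-Bx)+v\varrho\le1,\ \ \lambda,v\le0\big\}. \tag{4}$$

Multiply these constraints by all products of at most $k$ factors $x_i$ or $1-x_i$ with distinct indices. Substitute $x_i^2=x_i$, linearize, and fix the monomials in $x$ alone to their moments under $\Theta_0$. Let $\varphi^R_k$ be the resulting maximum. Theorem 1 of [10] states that $\varphi^R_m=\Pr_0(\mathcal F)$. Much lower levels can be uninformative, even if the odds are allowed to double.

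**Proposition 2** *There are single-commodity flow programs with $m\to\infty$, $N=O(m)$ and $p_i=\frac12$ such that $\mathcal F=\mathcal F_1$ and $\Pr_{\ln2}(\mathcal F)\le 1/m$, but $\varphi_k^R\ge1-o(1)$ for all $k\le\sqrt m$. The lower bound holds for every linear program that describes the same event.* □

Theorem 2 will show that, on these instances and with $\gamma=1$, we have $U_k\le 2/m$ at a level $k=O(\ln^3m)$.

## 3 Low-degree approximation via additional failures

A response to a larger set of failures also serves for a smaller set. We therefore smooth the optimal response by averaging it over a few additional failures. For $a\le b$, let

$$(S_{a,b}f)(x)=\mathbb E\,f(x\vee Z),\qquad \Pr(Z_i=1)=\frac{p_i(b)-p_i(a)}{1-p_i(a)},$$

where the bits $Z_i$ are independent. If $\mathbb X\sim\Theta_a$, then $\mathbb X\vee Z\sim\Theta_b$. Also, $S_{a,b}S_{b,b'}=S_{a,b'}$.

Operators act entrywise on vectors and matrices. We write $\|f\|_{j,s}$ for the $L^j(\Theta_s)$ norm of $|f|$, or of $\|f\|_F$ if $f$ is matrix-valued. Jensen's inequality gives $\|S_{a,b}f\|_{2,a}\le\|f\|_{2,b}$. Since $Q(x\vee z)$ has no larger degree in $x$ than $Q$, the operator $S_{a,b}$ maps $\Sigma^q_k$ into itself.

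The difficulty is that truncating the smoothed response to low degree destroys feasibility. We will need to approximate squares in $L^2$, and hence their factors in $L^4$.

Fix $\Theta_a$, and let $\mathsf E_i$ average over coordinate $i$. For $z\in\mathbb C$, the usual noise operator is

$$T_z=\prod_{i=1}^m\big(\mathsf E_i+z(I-\mathsf E_i)\big)=\sum_{j=0}^m z^j\,\Pi_j ,$$

where $\Pi_j$ maps into the polynomials of degree at most $j$. The first lemma factors such an operator out of $S_{a,b}$. The remaining factor need not preserve positivity, but it is a contraction.

**Lemma 1** *Let $a\le b$ and $\rho=e^{-(b-a)/8}$. Then $S_{a,b}=T_\rho S'$, where $S'$ is a real linear operator with $\|S'f\|_{4,a}\le\|f\|_{4,b}$ for all real $f$.* □

The next lemma is a dual form of the tail-space estimates of Meyer [21] and Mendel and Naor [20]. We include a proof because we need constants independent of $p$. It uses the sector of analyticity identified in [19].

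**Lemma 2** *Let $\theta,\delta\in(0,1]$, and let $D\ge49\,\theta^{-2}\ln\big(49/(\theta^2\delta)\big)$ be an integer. There is a real linear operator $L$, mapping into the polynomials of degree at most $D$, such that $\|T_{e^{-\theta}}f-Lf\|_{4,a}\le\delta\|f\|_{4,a}$ for all $f$.* □

Now let $0\preceq H\preceq I$ be a smoothed matrix function, and write

$$H=H^2+\tfrac14\cdot4(H-H^2). \tag{5}$$

The first term is the square of a smoothed function, so it is close to the square of a low-degree polynomial. The matrix $4(H-H^2)$ again lies between $0$ and $I$. We smooth it with a few more failures and repeat. Each round divides the remainder by four, and the fresh smoothing prevents the degree from doubling.

**Theorem 1** *Assume (A3). Let $G:\{0,1\}^m\to\mathbb S^q$ satisfy $0\preceq G\preceq I$. Let $\epsilon\in(0,1]$ and $0<\delta\le\min\{1/2,1/q\}$. There are a positive integer $D\le C_0\,\epsilon^{-2}\ln^3(1/(\epsilon\delta))$ and a function $P\in\Sigma_D^q$ such that*

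$$\|S_{0,\epsilon}G-P\|_{2,0}\le5q\delta. \qquad\square$$

## 4 Convergence of the policy and moment bounds

We apply Theorem 1 to the slack matrix of a response that is feasible whenever possible. A change of basis removes all dependence on the coefficients. The remaining error is absorbed by adding a small polynomial multiple of one fixed feasible solution.

**Theorem 2** *Assume (A1)–(A3), and let $\epsilon,\gamma,\beta\in(0,1]$. If $k\ge C_1\epsilon^{-2}\ln^3\big(N/(\epsilon\gamma\beta)\big)$, then (3) has a feasible solution with $\mathbb E_0[\Phi]\le\Pr_\epsilon(\mathcal F)+\beta$. In particular,*

$$\Pr\nolimits_0(\mathcal F_\gamma)\le U_k\le\Pr\nolimits_\epsilon(\mathcal F)+\beta. \qquad\square$$

The certificates of infeasibility also form a monotone conic program, in which failed and surviving components exchange roles. Applying Theorem 2 to that program gives the lower bound.

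**Theorem 3** *Assume (A1)–(A3), and let $\epsilon,\gamma,\beta\in(0,1]$. If $k\ge C_2\epsilon^{-2}\ln^3\big(N/(\epsilon\gamma\beta)\big)$, then (1) holds for every $\nu\in\mathcal D_k$. If also $\mathcal F=\mathcal F_\gamma$, then*

$$\Pr\nolimits_{-\epsilon}(\mathcal F)-\beta\le\nu(\mathcal F)\le\Pr\nolimits_{\epsilon}(\mathcal F)+\beta. \qquad\square$$

Thus, up to $\gamma$ and $\beta$, dependence that is invisible to moments of order $k$ can do no more harm than a small increase in the individual failure odds.

### 4.1 The role of the tolerances

The parameters $\gamma$ and $\beta$ enter only through logarithms, so the order stays polylogarithmic when they are inverse polynomial in $N$. The shift $\epsilon$ is more expensive, and this is unavoidable. The following examples are adapted from [5].

**Proposition 3** *There are families of linear programs satisfying (A1)–(A3), with $N=O(m)$ and $\mathcal F=\mathcal F_1$, for which (1) fails for some $\nu\in\mathcal D_k$ in each of the following cases:*

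*(i) $\epsilon=\ln 2$, $\beta=\frac12$, and some $k=\Omega(\ln N)$.*

*(ii) $\epsilon=c_0/\sqrt m$, $\beta=\beta_0$, and $k=\sqrt m-1$, where $c_0,\beta_0>0$ are constants.* □

So the order must grow at least linearly in each of $\ln N$ and $1/\epsilon$, and no polylogarithmic order works with $\epsilon=0$.

**Remark 2** The shift often has little effect. By (A2), $\Pr_s(\mathcal F)$ is nondecreasing in $s$, so $\int_{\mathbb R}\big(\Pr_{s+\epsilon}(\mathcal F)-\Pr_{s-\epsilon}(\mathcal F)\big)\,ds\le2\epsilon$. The integrand therefore exceeds $\beta$ only on a set of measure at most $2\epsilon/\beta$.

Also, suppose every scenario in $\mathcal F$ contains a scenario of $\mathcal F$ with at most $b$ failures. Then $\Pr_\epsilon(\mathcal F)\le e^{\epsilon b}\Pr_0(\mathcal F)$. Indeed, $\Theta_0$ arises from $\Theta_\epsilon$ by keeping each failure independently with probability $p_i/p_i(\epsilon)\ge e^{-\epsilon}$. □

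## 5 Case study: network reliability problem

Consider a directed network $(V,E)$ with link capacities $c_l\ge0$. Each commodity $j$ is a distinct ordered pair of nodes with a demand $d_j>0$. There are $m$ risks, and $x_i=1$ means that risk $i$ destroys a given set $E_i\subseteq E$. Singletons give the model of [10], while larger sets model node failures and shared-risk groups.

Let $\mathrm{MLU}(x)$ be the least $U$ for which all demands can be routed on the surviving links with loads at most $Uc_l$. It is $\infty$ if there is no such routing. Put $n=|V|+|E|+m$.

For a threshold $\varrho>0$, we describe $\mathcal C$ with a separate unit flow for each commodity:

$$
\begin{aligned}
&y^j\ge0\text{ is a unit flow between the endpoints of }j &&\forall j,\\
&\textstyle\sum_jd_j\,y^j_l\le\varrho\,c_l&&\forall l\in E,\\
&y_l^j\le1-w_i&&\forall j,\ \forall i\in[m],\ \forall l\in E_i .
\end{aligned}\tag{6}
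$$

The last constraints contain no capacities or demands. A margin in (6) therefore translates into a utilization slack that does not depend on these data.

**Theorem 4** *Consider any such network, with risk probabilities as in (A3). Let $\epsilon,\eta,\beta\in(0,1]$ and $k\ge C_3\epsilon^{-2}\ln^3\big(n/(\epsilon\eta\beta)\big)$.*

*(i) For every $\nu\in\mathcal D_k$ and $\varrho>0$,*

$$\Pr\nolimits_{-\epsilon}\big(\mathrm{MLU}>(1+\eta)\varrho\big)-\beta\ \le\ \nu(\mathrm{MLU}>\varrho)\ \le\ \Pr\nolimits_\epsilon\Big(\mathrm{MLU}>\frac{\varrho}{1+\eta}\Big)+\beta .$$

*(ii) Suppose $\mathrm{MLU}(0)\le1$. There are polynomials $t$ and $y_l^j$ of degree at most $k$ such that, whenever $t(x)>0$, the unit flows $y^j(x)/t(x)$ route all demands within the capacities of the intact network. For every $\nu\in\mathcal D_k$, with probability at least $1-\Pr_\epsilon(\mathrm{MLU}>1)-\beta$, we have $t>0$ and at most an $\eta$ fraction of each commodity is sent through destroyed links.* □

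Part (ii) compares one policy, fixed in advance, with reoptimization of the entire flow in each scenario. Part (i) yields a deterministic algorithm, because $k$-wise independent distributions can have small support.

**Corollary 1** *Given a network with rational data and rational $\epsilon,\eta,\beta\in(0,1)$, one can deterministically compute $\widehat U$ such that*

$$\Pr\nolimits_0(\mathrm{MLU}>1)\le\widehat U\le\Pr\nolimits_\epsilon(\mathrm{MLU}>1-\eta)+\beta .$$

*The running time is $\exp\big(O(\epsilon^{-2}\ln^4(n/(\epsilon\eta\beta)))\big)$ times a polynomial in the input length.* □

## 6 Conclusions

For monotone linear, second-order cone and semidefinite programs, policies and moments of polylogarithmic degree determine the failure probability up to a fixed shift in the odds, a small margin and a small additive error. This covers multicommodity networks with no restriction on topology, capacities or demands. The RLT bounds do not have this property.

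Our results concern worst-case guarantees, and the constants are too large for direct computation. Two questions remain open here. One is the correct order between Proposition 3 and Theorem 3. The other is whether $\gamma$ can be removed for arbitrary real coefficients.

## A List of assumptions

- (A1): the program is conic over the standard cones, finite minima are attained, and $\mathcal C\ne\emptyset$.
- (A2): $\mathcal C$ is closed under decreasing coordinates within $[0,1]^m$.
- (A3): the nominal failures are independent, with arbitrary probabilities in $(0,1)$.

Section 3 uses only (A3). For networks, (A1) and (A2) are checked in Appendix J.

## B Proof of Proposition 1

At each $x$ we have $\psi\ge0$, $1-\psi\le t$ and $M(t,w,y)\succeq0$. The last condition includes $t-w_i\ge0$, so $\Phi\ge0$. If $\Phi(x)<1$, then

$$0\le\frac1\gamma\sum_ix_i(t-w_i)<1-\psi\le t.$$

Dividing by $t$ proves the claims about $x$. They imply $w/t\in\mathcal C$ and, by (2), $r(x)<\gamma$. Hence $\Phi\ge\mathbb 1_{\mathcal F_\gamma}$. Since $\Phi$ has degree at most $2k+1$, its expectation under any $\nu\in\mathcal D_{2k+1}$ is $\mathbb E_0[\Phi]$. □

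## C Proof of Proposition 2

We first show, for any linear program with $\mathcal F\ne\emptyset$, that

$$\varphi^R_k\ge\kappa:=\frac{\Pr_0(\mathcal F)}{\max_\Gamma\Pr_0(\mathcal F\mid\Gamma)}, \tag{C.1}$$

where $\Gamma$ ranges over the events that fix at most $k$ coordinates.

For each $x\in\mathcal F$, Farkas' lemma gives a feasible point $(\varphi(x),\lambda(x),v(x))$ of (4) with $\varphi(x)=1$. For every coordinate $\zeta$ of $(\varphi,\lambda,v)$ and every monomial $x^\alpha$, give the linearization of $x^\alpha\zeta$ the value $\kappa\,\mathbb E_0[\mathbb X^\alpha\zeta(\mathbb X)\mid\mathcal F]$. The constraints that are homogeneous in $(\varphi,\lambda,v)$ hold because they hold at each $x\in\mathcal F$.

The remaining constraints are the products of $\lambda^\intercal(c-Bx)+v\varrho\le1$ with the indicators $\mathbb 1_\Gamma$. They read $\kappa\Pr_0(\Gamma\mid\mathcal F)\le\Pr_0(\Gamma)$, which follows from Bayes' rule. The objective equals $\kappa$, proving (C.1).

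Now join two nodes by $h=\ell^23^\ell$ internally disjoint paths, each with $\ell$ links, so that $m=\ell^33^\ell$. Ask for a unit flow $y\ge0$ with $y_i\le1-x_i$. Then $\mathcal F$ is the event that every path contains a failed link. In such a scenario, any unit flow has total value at least one on the failed links. Thus $\mathcal F=\mathcal F_1$. For large $\ell$,

$$\Pr\nolimits_{\ln2}(\mathcal F)=(1-3^{-\ell})^h\le e^{-\ell^2}\le1/m .$$

An event $\Gamma$ involves at most $k$ paths, so $\Pr_0(\mathcal F\mid\Gamma)\le(1-2^{-\ell})^{h-k}$. By (C.1), $\varphi_k^R\ge(1-2^{-\ell})^k\ge1-k2^{-\ell}$. Finally, $\sqrt m\,2^{-\ell}\to0$. □

## D Proof of Lemma 1

A tensor product of $L^4$ contractions is an $L^4$ contraction, as one sees by applying the factors one at a time. It therefore suffices to treat $m=1$.

For $0\le\tau\le b-a$, abbreviate $p(b-\tau)$ by $\pi$, and define

$$f_\tau(x)=\mathbb E_b[f]+\Delta\,(x-\pi),\qquad\Delta=e^{\tau/8}\,\frac{1-p(b)}{1-\pi}\,\big(f(1)-f(0)\big).$$

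Without the factor $e^{\tau/8}$, this would be $S_{b-\tau,b}f$. Thus $f_0=f$, and $S'f:=f_{b-a}$ satisfies $T_\rho S'f=S_{a,b}f$.

Let $u=f_\tau(1)$ and $v=f_\tau(0)$, so that $\Delta=u-v$. Differentiation in $\tau$ gives

$$\dot\pi=-\pi(1-\pi),\qquad\dot\Delta=(\tfrac18-\pi)\Delta,\qquad\dot u=\tfrac18(1-\pi)\Delta,\qquad\dot v=\tfrac78\pi\Delta .$$

Consequently,

$$
\begin{aligned}
\frac{d}{d\tau}\big(\pi u^4+(1-\pi)v^4\big)&=-\pi(1-\pi)\big(u^4-v^4-\tfrac12\Delta u^3-\tfrac72\Delta v^3\big)\\
&=-\tfrac12\pi(1-\pi)\,\Delta^2\,(u^2+3uv+5v^2)\le0 .
\end{aligned}
$$

The differentiated quantity is $\|f_\tau\|^4_{4,b-\tau}$, which proves the lemma. □

## E Proof of Lemma 2

*Step 1: if $|\operatorname{Im}\zeta|\le\sqrt3\operatorname{Re}\zeta$, then $T_{e^{-\zeta}}$ is a contraction on complex $L^4(\Theta_a)$.*

Again it suffices to treat one coordinate. For a complex random variable $Y$, let $Y_\tau=\mathbb EY+e^{-\tau\zeta}(Y-\mathbb EY)$, and let $Y'_\tau$ be an independent copy. Then

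$$\frac d{d\tau}\mathbb E|Y_\tau|^4=-2\,\mathbb E\operatorname{Re}\big(\zeta\,h(Y_\tau,Y_\tau')\big),\qquad h(u,v)=(|u|^2\bar u-|v|^2\bar v)(u-v).$$

Write $(\bar u+\bar v)(u-v)=\alpha+\mathrm i\alpha'$, where $\alpha=|u|^2-|v|^2$ and $\alpha'$ is real. We have

$$h(u,v)=\tfrac12(|u|^2+|v|^2)|u-v|^2+\tfrac12\alpha(\alpha+\mathrm i\alpha').$$

The first term is at least $\frac14|u+v|^2|u-v|^2=\frac14(\alpha^2+\alpha'^2)$. Therefore

$$\operatorname{Re}h\ge\tfrac14(3\alpha^2+\alpha'^2)\ge\tfrac{\sqrt3}2|\alpha\alpha'|=\sqrt3\,|\operatorname{Im}h| .$$

It follows that $\operatorname{Re}(\zeta h)\ge0$, so $\mathbb E|Y_1|^4\le\mathbb E|Y_0|^4$.

*Step 2: a change of variable.*

Let $g(\omega)=\omega\exp(-5\sqrt{1-\omega})$, using the principal square root. This function is continuous on the closed unit disc and analytic inside it. Its Taylor coefficients are real, $g(0)=0$, and $g(1)=1$.

Take $\omega=e^{\mathrm i\phi}$ with $|\phi|\le\pi$, and put $\xi=\sqrt{1-\omega}$. Since $\operatorname{Re}(1-\omega)\ge0$, we have $|\operatorname{Im}\xi|\le\operatorname{Re}\xi$. Moreover,

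$$(\operatorname{Re}\xi)^2\ge|\xi|^2/2=\sin(|\phi|/2)\ge(|\phi|/\pi)^2 .$$

Thus $g(\omega)=e^{-\zeta}$ with $\zeta=5\xi-\mathrm i\phi$, and

$$|\operatorname{Im}\zeta|\le(5+\pi)\operatorname{Re}\xi\le\sqrt3\operatorname{Re}\zeta .$$

By Step 1, $T_{g(\omega)}$ is a contraction whenever $|\omega|=1$. Expand $T_{g(\omega)}=\sum_{j\ge0}\omega^jL_j$ inside the disc. By Cauchy's formula, each $L_j$ is a contraction on $L^4$. Since $g(0)=0$, each $L_j$ is a real linear combination of the $\Pi_i$ with $i\le j$.

*Step 3: truncation.*

Choose $\omega\in(0,1)$ with $g(\omega)=e^{-\theta}$. If $\omega\ge\frac12$, then $\theta=\ln(1/\omega)+5\sqrt{1-\omega}\le7\sqrt{1-\omega}$. Hence $1-\omega\ge\theta^2/49$, and this also holds if $\omega<\frac12$. The operator $L=\sum_{j\le D}\omega^jL_j$ has error at most

$$\frac{\omega^{D+1}}{1-\omega}\le\frac{49}{\theta^2}\,e^{-D\theta^2/49}\le\delta. \qquad\square$$

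## F Proof of Theorem 1

Let $J=\lceil\log_4(1/\delta)\rceil$ and $s_j=\epsilon(1-j/J)$ for $0\le j\le J$. Starting from $G_0=G$, define

$$H_j=S_{s_j,s_{j-1}}G_{j-1},\qquad G_j=4(H_j-H_j^2),\qquad j\in[J].$$

Averaging preserves the matrix interval $[0,I]$, and $u\mapsto4u(1-u)$ maps $[0,1]$ into itself. Hence all $H_j$ and $G_j$ lie between $0$ and $I$. By (5),

$$S_{0,s_{j-1}}G_{j-1}=S_{0,s_j}(H_j^2)+\tfrac14S_{0,s_j}G_j .$$

Iterating this identity gives

$$S_{0,\epsilon}G=\sum_{j=1}^J4^{1-j}S_{0,s_j}(H_j^2)+4^{-J}G_J. \tag{F.1}$$

Set $\theta=\epsilon/(8J)$ and $D=\lceil49\theta^{-2}\ln(49/(\theta^2\delta))\rceil$. Then $D=O(\epsilon^{-2}\ln^3(1/(\epsilon\delta)))$. For each $j$, take $S'$ and $L$ from Lemmas 1 and 2 with $(a,b)=(s_j,s_{j-1})$, and let $Q_j=LS'G_{j-1}$. This is a symmetric matrix polynomial of degree at most $D$.

The entries of $G_{j-1}$ are bounded by one in absolute value. Each entry of $R_j=Q_j-H_j$ therefore has $L^4(\Theta_{s_j})$ norm at most $\delta$. The triangle inequality in $L^2$, applied to the $q^2$ squared entries, gives $\|R_j\|_{4,s_j}\le q\delta$.

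Since $Q_j^2-H_j^2=H_jR_j+R_jH_j+R_j^2$, its Frobenius norm is at most $2\|R_j\|_F+\|R_j\|_F^2$ at each point. Thus

$$\|Q_j^2-H_j^2\|_{2,s_j}\le2q\delta+q^2\delta^2\le3q\delta .$$

Define $P=\sum_{j=1}^J4^{1-j}S_{0,s_j}(Q_j^2)$, which belongs to $\Sigma_D^q$. By (F.1) and the contraction property of $S_{0,s_j}$,

$$\|S_{0,\epsilon}G-P\|_{2,0}\le\tfrac43\cdot3q\delta+4^{-J}\sqrt q\le5q\delta. \qquad\square$$

## G Proof of Theorem 2

*Step 1: normalizing the response.*

For binary $x\in\mathcal C$, choose $y_x$ with $M(1,x,y_x)\succeq0$, and set $z(x)=(1,x,y_x)$. For $x\in\mathcal F$, set $z(x)=0$. Let $\mathcal V$ be the sum of the ranges of the matrices $M(z(x))$, and let $q=\dim\mathcal V$. Since $0\in\mathcal C$, we have $1\le q\le N$. For every $z'$ in the span of the vectors $z(x)$, the symmetric matrix $M(z')$ has its range in $\mathcal V$. We regard such matrices as operators on $\mathcal V$.

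We now rescale, in the spirit of [9]. Let $\bar z=(\bar t,\bar w,\bar y)$ maximize the determinant of $M$ on $\mathcal V$ over the convex hull of the $z(x)$. The average of the $M(z(x))$ is positive definite on $\mathcal V$, so $\bar M=M(\bar z)$ is too. Differentiating $\ln\det M$ from $\bar z$ towards $z(x)$ gives $\operatorname{tr}\big(\bar M^{-1}M(z(x))\big)\le q$. Define

$$\widetilde M(z')=\tfrac1q\bar M^{-1/2}M(z')\bar M^{-1/2},\qquad G(x)=\widetilde M(z(x)).$$

Then $G(x)\succeq0$ and $\operatorname{tr}G(x)\le1$, so $G(x)\preceq I$. Also, $\widetilde M(\bar z)=I/q$ and $0\le\bar w_i\le\bar t\le1$.

*Step 2: smoothing and truncating.*

Let $S=S_{0,\epsilon}$, $\delta=\beta\gamma/(5N^3)$ and $\kappa=5q\delta$. Theorem 1 gives $P\in\Sigma_D^q$ with $\|SG-P\|_{2,0}\le\kappa$. Choose $C_1$ large enough that $k\ge2D$.

Let $\Pi$ be the orthogonal projection in $L^2(\Theta_0)$ onto the polynomials of degree at most $2D$. Put

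$$\hat z=(\hat t,\hat w,\hat y)=\Pi Sz .$$

Each value of $\hat z$ is a linear combination of values of $z$. By linearity, and because $\Pi P=P$,

$$\widetilde M(\hat z)=\Pi SG=P+R,\qquad R=\Pi(SG-P).$$

Here $R$ is symmetric, has degree at most $2D$, and satisfies $\|R\|_{2,0}\le\kappa$.

*Step 3: restoring feasibility.*

Let $\sigma=\frac q2\big(\kappa+\|R\|_F^2/\kappa\big)$. Then $\sigma\in\Sigma^1_{2D}$ and $\mathbb E_0[\sigma]\le q\kappa$. We have

$$\widetilde M(\hat z+\sigma\bar z)=P+\frac{(R+\kappa I)^2}{2\kappa}+\frac{\|R\|_F^2I-R^2}{2\kappa}. \tag{G.1}$$

The last numerator is the sum, over the columns $u$ of $R$, of

$$\|u\|_2^2\,I-uu^\intercal=\sum_{i<j}(u_i\mathbf e_j-u_j\mathbf e_i)(u_i\mathbf e_j-u_j\mathbf e_i)^\intercal ,$$

where the $\mathbf e_i$ are the unit vectors. Hence (G.1) belongs to $\Sigma^q_{2D}$. Undoing the constant change of basis shows that $M(\hat z+\sigma\bar z)\in\Sigma_{2D}^N$. Define

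$$(t,w,y)=2(\hat z+\sigma\bar z),\qquad\psi=(1-\hat t)^2 .$$

These polynomials have degree at most $4D$, and $\psi+t-1=\hat t^{\,2}+2\bar t\sigma\in\Sigma^1_{2D}$. They are therefore feasible in (3).

*Step 4: the objective.*

The first coordinate of $z$ is $1-\mathbb 1_{\mathcal F}$, so $1-\hat t=\Pi S\mathbb 1_{\mathcal F}$. It follows that

$$\mathbb E_0[\psi]\le\|S\mathbb 1_{\mathcal F}\|_{2,0}^2\le\|\mathbb 1_{\mathcal F}\|^2_{2,\epsilon}=\Pr\nolimits_\epsilon(\mathcal F).$$

Next, $\hat t-\hat w_i=\Pi Sg_i$, where $g_i(x)=(1-\mathbb 1_{\mathcal F}(x))(1-x_i)$. Because $S$ only adds failures, $Sg_i$ vanishes whenever $x_i=1$. Since $\Pi$ is self-adjoint and fixes $x_i$,

$$\mathbb E_0[x_i(\hat t-\hat w_i)]=\mathbb E_0[x_i\,Sg_i]=0 .$$

Only $2\sigma\bar z$ contributes to the rest of the objective. As $m\le N/2$, its contribution is at most

$$\frac{2m}\gamma\,\mathbb E_0[\sigma]\le\frac{10mq^2\delta}\gamma\le\frac{5N^3\delta}{\gamma}=\beta .$$

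Thus $\mathbb E_0[\Phi]\le\Pr_\epsilon(\mathcal F)+\beta$. The lower bound on $U_k$ is Proposition 1 with $\nu=\Theta_0$. □

## H Proof of Theorem 3

The first inequality of (1) follows from Proposition 1 and Theorem 2 when $C_2$ is large enough. For the second, we may assume $\mathcal F_\gamma\neq\emptyset$. Define

$$\mathcal C^*=\Big\{\xi\in[0,1]^m:\ \sum_i(1-\xi_i)(1-w_i)\ge\gamma\ \text{ for all }w\in\mathcal C\Big\}.$$

This is a blocking construction; inequalities of the same form are used in [15, Sect. 2]. The set $\mathcal C^*$ satisfies (A2). By (2), a binary $x$ lies in $\mathcal F_\gamma$ exactly when $\mathbf 1-x\in\mathcal C^*$. In particular, $\mathcal C^*\neq\emptyset$.

We show that $\mathcal C^*$ has a description of size at most $4N^2$. Let $\mathcal Y=\{(w,y):M(1,w,y)\succeq0\}$. Restrict the variables to the affine hull of $\mathcal Y$, and restrict $M$ to the sum of its ranges over $\mathcal Y$. The restricted inequality $M'\succeq0$ still describes $\mathcal Y$. It is strictly feasible at an average of finitely many points of $\mathcal Y$.

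A strictly feasible conic program that is bounded below has an attained dual with the same value [4]. Hence $\xi\in[0,1]^m$ belongs to $\mathcal C^*$ if and only if there are $\Lambda\succeq0$ and $\lambda_0\ge0$ such that

$$\sum_i(1-\xi_i)(1-w_i)-\gamma=\operatorname{tr}\big(\Lambda M'(1,w,y)\big)+\lambda_0$$

throughout the affine hull of $\mathcal Y$.

This condition is a consistent system of linear equations in $(\xi,\Lambda,\lambda_0)$. At most $m+N(N+1)/2+1$ of them are independent. Writing each as two inequalities gives a program as in (A1), with zero objective and threshold, of size at most $(N+2)^2\le4N^2$.

Let $\mathcal F^*$ and $\mathcal F^*_\gamma$ be the events associated with $\mathcal C^*$. We have $\mathbf 1-x\in\mathcal F^*$ exactly when $x\notin\mathcal F_\gamma$. If $x\notin\mathcal F$, then taking $w=x$ in the definition of $\mathcal C^*$ shows that $\mathbf 1-x\in\mathcal F^*_\gamma$.

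Apply the first inequality of (1) to $\mathcal C^*$ and $\mathbf 1-\mathbb X$, enlarging $C_2$ to account for the size. Raising the odds of $\mathbf 1-\mathbb X$ lowers those of $\mathbb X$ by the same factor. Therefore

$$1-\nu(\mathcal F)\le\nu(\mathbf 1-\mathbb X\in\mathcal F_\gamma^*)\le1-\Pr\nolimits_{-\epsilon}(\mathcal F_\gamma)+\beta. \qquad\square$$

## I Proof of Proposition 3

In both parts, $p_i=\frac12$ and $\gamma=1$.

(i) Place $4^\ell$ bundles in series, each made of $\ell$ parallel unit-capacity links, and ask for a unit flow. Then $\mathcal F=\mathcal F_1$ is the event that some bundle fails completely. Independently in each bundle, choose the failures uniformly, subject to their number having the parity of $\ell-1$. This distribution $\nu$ lies in $\mathcal D_{\ell-1}$ and has $\nu(\mathcal F)=0$. However, $\Pr_{-\ln2}(\mathcal F)=1-(1-3^{-\ell})^{4^\ell}\to1$.

(ii) Let $\ell$ be odd, and divide $m=\ell^2$ components into $\ell$ blocks of size $\ell$. Consider the system

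$$0\le y_{ji}\le a_j\le1,\qquad y_{ji}\le1-w_{ji},\qquad\sum_iy_{ji}\ge\frac{\ell+1}2a_j,\qquad\sum_ja_j\ge\frac{\ell+1}2 .$$

Call a block bad in scenario $x$ if most of its components fail. If most blocks are not bad, then the system is feasible at $w=x$.

Suppose instead that most blocks are bad, and take any solution, for any $w$. The $a_j$ of the bad blocks sum to at least one. In a bad block, the $y_{ji}$ of the failed components sum to at least $a_j$. Hence $r(x)\ge1$. So $\mathcal F=\mathcal F_1$ is the majority-of-majorities event, and $\Pr_0(\mathcal F)=\frac12$.

The proof of [5, Theorem 16] gives distributions $\nu\in\mathcal D_{\ell-1}$ under which the probability of this event stays bounded away from $\frac12$ as $\ell\to\infty$. After complementing all bits if necessary, $\nu(\mathcal F)\ge\frac12+3\beta_0$ for a constant $\beta_0>0$. By Pinsker's inequality, $\Pr_\epsilon(\mathcal F)\le\frac12+O(\epsilon\sqrt m)$. This is at most $\frac12+\beta_0$ when $c_0$ is small, so (1) fails. □

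## J Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4** Fix $\varrho>0$, and first suppose $\mathrm{MLU}(0)\le\varrho$. Regard (6) as a linear program with zero objective. Removing cycles from a unit flow makes its value at most one on every link. Hence a binary $x$ belongs to $\mathcal C$ exactly when $\mathrm{MLU}(x)\le\varrho$. The program satisfies (A1) and (A2), and has size $N=O(n^4)$.

Let $\gamma=\eta/(2|E|)$. Suppose $(w,y)$ satisfies (6) and $\sum_ix_i(1-w_i)<\gamma$. Then $y^j_l<\gamma$ for every commodity $j$ and every link $l$ destroyed in $x$. Decompose each $y^j$ into paths and cycles. Discard the cycles and all paths that meet a destroyed link. Each commodity loses a fraction at most $|E|\gamma=\eta/2$. Rescaling the remaining paths gives

$$\mathrm{MLU}(x)\le\frac{\varrho}{1-\eta/2}\le(1+\eta)\varrho .$$

Thus $\{\mathrm{MLU}>(1+\eta)\varrho\}\subseteq\mathcal F_\gamma$. For large enough $C_3$, Theorem 3 yields

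$$
\begin{aligned}
\nu\big(\mathrm{MLU}>(1+\eta)\varrho\big)&\le\Pr\nolimits_\epsilon(\mathrm{MLU}>\varrho)+\beta,\\
\nu(\mathrm{MLU}>\varrho)&\ge\Pr\nolimits_{-\epsilon}\big(\mathrm{MLU}>(1+\eta)\varrho\big)-\beta .
\end{aligned}
$$

Both inequalities are trivial if $\mathrm{MLU}(0)>\varrho$. Replacing $\varrho$ by $\varrho/(1+\eta)$ in the first proves (i).

For (ii), take the solution of (3) supplied by Theorem 2 for $\varrho=1$, at a level $k'$ with $2k'+1\le k$. Whenever $t>0$, the pair $(w/t,y/t)$ satisfies (6). By Proposition 1 and the path argument above, the asserted properties hold whenever $\Phi<1$. Finally,

$$\nu(\Phi\ge1)\le\mathbb E_0[\Phi]\le\Pr\nolimits_\epsilon(\mathrm{MLU}>1)+\beta. \qquad\square$$

**Proof of Corollary 1** Let $Q$ be the least power of two with $Q\ge12m/\beta$. Choose $\tilde p_i\in\{1/Q,\dots,1-1/Q\}$ within $1/Q$ of $p_i(\epsilon/2)$. The map $p\mapsto p(s)$ is $e^{|s|}$-Lipschitz. Hence the product distributions with marginals $\tilde p_i(-\epsilon/2)$ and $\tilde p_i(\epsilon/2)$ are within total variation distance $3m/Q\le\beta/4$ of $\Theta_0$ and $\Theta_\epsilon$, respectively.

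Take the least $k$ allowed by Theorem 4 for the tolerances $(\epsilon/2,\eta/2,\beta/4)$. We use the standard sample space [1]. Evaluate a uniformly random polynomial of degree less than $k$ over $\mathbb F_Q$ at $m$ distinct points. Set $x_i=1$ when the $i$th value lies in a fixed set of size $\tilde p_iQ$. These bits are $k$-wise independent with marginals $\tilde p$.

Enumerate all $Q^k$ polynomials. By linear programming, compute the fraction $\hat\pi$ of the resulting scenarios with $\mathrm{MLU}>1/(1+\eta/2)$. Since $(1+\eta/2)^{-2}\ge1-\eta$, Theorem 4(i) gives

$$\Pr\nolimits_0(\mathrm{MLU}>1)-\beta/2\le\hat\pi\le\Pr\nolimits_\epsilon(\mathrm{MLU}>1-\eta)+\beta/2 .$$

Return $\widehat U=\hat\pi+\beta/2$. The number of linear programs solved is $Q^k=\exp\big(O(\epsilon^{-2}\ln^4(n/(\epsilon\eta\beta)))\big)$. □

## References

1. Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms **7**, 567–583 (1986)
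2. Alon, N., Nussboim, A.: $k$-wise independent random graphs. arXiv:0804.1268 (2008)
3. Bampou, D., Kuhn, D.: Scenario-free stochastic programming with polynomial decision rules. In: IEEE Conference on Decision and Control (2011)
4. Ben-Tal, A., Nemirovski, A.: Lectures on Modern Convex Optimization. SIAM, Philadelphia (2001)
5. Benjamini, I., Gurel-Gurevich, O., Peled, R.: On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261 (2012)
6. Bertsimas, D., Iancu, D.A., Parrilo, P.A.: A hierarchy of near-optimal policies for multistage adaptive optimization. IEEE Trans. Autom. Control **56**, 2809–2824 (2011)
7. Bertsimas, D., Popescu, I.: Optimal inequalities in probability theory: a convex optimization approach. SIAM J. Optim. **15**, 780–804 (2005)
8. Braverman, M.: Polylogarithmic independence fools $AC^0$ circuits. J. ACM **57**(5) (2010)
9. Briët, J., Dadush, D., Pokutta, S.: On the existence of 0/1 polytopes with high semidefinite extension complexity. Math. Program. **153**, 179–199 (2015)
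10. Chandra, A., Tawarmalani, M.: Probability estimation via policy restrictions, convexification, and approximate sampling. Math. Program. **196**, 309–345 (2022)
11. Chang, Y., Jiang, C., Chandra, A., Rao, S., Tawarmalani, M.: Lancet: better network resilience by designing for pruned failure sets. Proc. ACM Meas. Anal. Comput. Syst. **3**(3), 1–26 (2019)
12. Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R.A., Viola, E.: Bounded independence fools halfspaces. SIAM J. Comput. **39**, 3441–3462 (2010)
13. Doron, D., Murtagh, J., Vadhan, S., Zuckerman, D.: Spectral sparsification via bounded-independence sampling. arXiv:2002.11237 (2020)
14. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578 (2026)
15. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. arXiv:1604.07062 (2016)
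16. Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)
17. Lasserre, J.B.: A semidefinite programming approach to the generalized problem of moments. Math. Program. **112**, 65–92 (2008)
18. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: ACM Symposium on Theory of Computing (2015)
19. Liskevich, V.A., Perelmuter, M.A.: Analyticity of submarkovian semigroups. Proc. Am. Math. Soc. **123**, 1097–1104 (1995)
20. Mendel, M., Naor, A.: Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS **119**, 1–95 (2014)
21. Meyer, P.-A.: Transformations de Riesz pour les lois gaussiennes. In: Séminaire de Probabilités XVIII. Springer, Berlin (1984)
22. O'Donnell, R., Servedio, R.A., Tan, L.-Y.: Fooling polytopes. J. ACM **69**(2) (2022)
23. OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026)
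24. Owhadi, H., Scovel, C., Sullivan, T.J., McKerns, M., Ortiz, M.: Optimal uncertainty quantification. SIAM Rev. **55**, 271–345 (2013)
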